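# Exact Rates for PAC-Learning Communicative Networks with $k$-wise Independent Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification on a network whose $n$ active vertices are only $k$-wise independent given the past. For classes of VC dimension $d<k$, we show that the worst-case exponent of uniform convergence is exactly $\min\{1-d/k,\,1/2\}$. For $d<k\le 2d-2$ the result is sharp up to constants in both accuracy and confidence: uniform convergence and proper agnostic learning need $\Theta\big((\epsilon^{-k}/\delta)^{1/(k-d)}\big)$ vertices. An improper learner gains at most the equivalent of one dimension. Noiseless labels behave very differently. Whenever $k>d$, every consistent learner has expected error $O(n^{-1/3})$, and $1/3$ is the best exponent valid for all such pairs. The main lower bounds use characters of a polynomial ring to hide a heavily sampled curve in an exactly $k$-wise independent sample.

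**Keywords:** PAC-Learnability, Limited Independence, VC Dimension, Random Graph Process

## 1 Introduction

Vertices that exchange messages come to share randomness. Every small group of them may then look independent while the network as a whole does not. For example, suppose that a hub broadcasts a random polynomial of degree less than $k$ over a finite field, and each vertex evaluates it at its own address. Any $k$ observations are independent, yet they determine all the others. We ask how much can be learned from a network when only small groups are known to be independent.

He (2021) modeled learning on communicative networks by a random graph process, with a separate hypothesis for each timestamp. Conditional independence of the vertices is assumed there only for pairs (Assumption 2), whereas the symmetrization and concentration arguments use it for all vertices jointly. That paper also asks whether its ergodicity condition can be weakened. We study the dependence across vertices, which limits learning even when the process mixes perfectly in time.

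Consider $n$ vertices that are $k$-wise independent and a class of VC dimension $d$, where $d<k\le 2d-2$. The table gives the worst-case number of vertices needed for accuracy $\epsilon$ at a fixed high confidence. Constants depend on $d$ and $k$.

| Task | Vertices needed | At $k=d+1$ |
|---|---|---|
| Uniform convergence | $\Theta(\epsilon^{-k/(k-d)})$ | $\Theta(\epsilon^{-(d+1)})$ |
| Agnostic, best proper learner | $\Theta(\epsilon^{-k/(k-d)})$ | $\Theta(\epsilon^{-(d+1)})$ |
| Agnostic, any learner | $\Omega(\epsilon^{-k/(k-d+1)})$ | $\Omega(\epsilon^{-(d+1)/2})$ |
| Realizable, any consistent learner | $O(\epsilon^{-1-2d/(k-1)})$ | $O(\epsilon^{-3})$ |

With independent data, label noise costs one extra power of $1/\epsilon$. With $(d+1)$-wise independent data it costs a power that grows linearly with $d$, whatever the algorithm.

There are two main obstacles.

**(1)** A lower bound must place about $n^{d/k}$ observations in a set of measure about $1/n$. This creates too many aligned tuples of every size from $d+1$ to $k$, and each surplus must be cancelled exactly. We cancel them by selecting points of a random degree-$k$ curve according to a group character. Parseval's identity gives a square-root saving, which is just enough for all $k\le 2d$.

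**(2)** The realizable bound cannot come from uniform convergence, which is far slower. We show that two ways of failing draw on the same VC dimension. Many unrelated error sets let the class cut out the small subsets of a tuple. Many perturbations of one error set let it cut out the large subsets. A class cannot cut out both.

## 2 Related Works

Three lines of work are relevant. The first is learning from dependent data. Yu (1994) and Mohri and Rostamizadeh (2008) treat mixing sequences. Adams and Nobel (2010) prove uniform convergence, without rates, for ergodic sequences. Dagan et al. (2019) study random fields under Dobrushin's condition, and sharp rates in that setting appear in arXiv:2612.24970. These hypotheses constrain the whole joint law, whereas ours constrains only marginals of a fixed order.

The second is limited independence. The polynomial construction above is due to Joffe (1974), and tail bounds for a single set are given by Schmidt et al. (1995). Goodrich and Ramos (1997) use limited independence to derandomize geometric approximations. The closest results concern the largest bucket in hashing. Extending the pairwise bound of Alon et al. (1999), Knudsen and Stöckel (2015) place $\Omega(t)$ of $n$ keys in one of $n$ buckets with probability $\Omega(n/t^k)$. This corresponds to the one-dimensional case of our Lemma 4. We know of no earlier determination of the exponent for general $d<k<2d$. Correcting Fourier coefficients by taking mixtures appears in Alon et al. (2003); see also O'Donnell and Zhao (2018). Those general corrections require much smaller biases than ours. The characters we use are those of Hayes (1965).

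The third is classical VC theory (Vapnik and Chervonenkis, 1971), including the $\epsilon$-net theorem (Haussler and Welzl, 1987). Our uniform upper bound combines chaining (Dudley, 1978) with a cover obtained by running a learner on an auxiliary sample, as in Hopkins et al. (2022). The counting in Lemma 2 is in the spirit of Matoušek (2004). Resampling a hypothesis from its posterior, which we do for Theorem 6, is familiar from Haussler et al. (1994a).

## 3 Preliminaries

Domains are countable, which avoids questions of measurability. Positive constants $c,C,n_0$ depend only on $d$ and $k$ unless stated otherwise. We identify a classifier with the set on which it equals $1$.

### 3.1 Random Graph Process (RGP)

At each timestamp $t\in[T]$, there are $n$ active vertices, which observe $Z_{t,i}=(X_{t,i},Y_{t,i})\in\mathbb X\times\{0,1\}$. The communication graph and the dependence on earlier timestamps are unrestricted.

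**Assumption 1.** Given all earlier timestamps, any $k$ or fewer of $Z_{t,1},\dots,Z_{t,n}$ are mutually independent.

The case $k=2$ is Assumption 2 of He (2021). Most of our work concerns one timestamp, conditioned on its past. A *batch* is a $k$-wise independent sequence $Z_1,\dots,Z_n$. Its marginals $\mu_i$ may differ, and we write $\mu=\frac1n\sum_i\mu_i$. For a set $A$ of positive measure, $\mu_A$ denotes $\mu$ conditioned on $A$.

### 3.2 Learning Theory

For a class $\mathcal H$ and a batch, define

$$\widehat R(h)=\frac1n\sum_{i=1}^n\mathbf 1\{h(X_i)\ne Y_i\},\qquad R(h)=\mu\{(x,y):h(x)\neq y\},\qquad \Delta=\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|.$$

The *excess risk* of a classifier $f$ is $R(f)-\inf_{h\in\mathcal H}R(h)$. Learners may be randomized. A learner is *proper* if its output lies in $\mathcal H$. It is *consistent* if it is proper and fits all the labels. A batch is *realizable* if some $h^*\in\mathcal H$ has $R(h^*)=0$.

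We use three published facts about a class $\mathcal C$ of VC dimension at most $d$.

- **(F1)** It has at most $(en/d)^d$ traces on $n\ge d$ points (Sauer, 1972).
- **(F2)** For $0<\epsilon\le1$, every $\epsilon$-separated subfamily in the distance $\mu(A\triangle B)$ has at most $e(d+1)(2e/\epsilon)^d$ members (Haussler, 1995).
- **(F3)** For each $n$-tuple $S$ there is a map $A\mapsto A_S$, depending only on the trace of $A$ on $S$, such that $\mathbb E_{S\sim\mu^n}\,\mu(A\triangle A_S)\le d/(n+1)$ for every $A\in\mathcal C$ (Haussler et al., 1994b).

## 4 Combinatorics of Limited Independence

We state the results here and in Section 5. All proofs are in the appendix.

### 4.1 Moments and Covered Tuples

**Lemma 1.** Let $K$ be a sum of $r$-wise independent indicators with mean $\lambda$, where $r\le k$. Then $\mathbb E|K-\lambda|^r\le C(1+\lambda)^{\lceil r/2\rceil}$.

Chaining with this bound stops at scale $1/n$, and the next lemma controls what remains. Call $A\in\mathcal C$ *$S$-good* if $\mu(A\triangle A_S)\le 2d/n$.

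**Lemma 2.** Let $\mathcal C$ have VC dimension at most $d$, let $d<k\le n$, and fix an $n$-tuple $S$. Let $W$ be the set of $k$-tuples contained in $A\triangle A_S$ for some $S$-good $A$. Then $\mu^k(W)\le Cn^{d-k}$.

### 4.2 Hiding a Curve

Let $q>k$ be prime. Let $\mathcal P_m$ be the set of polynomials over $\mathbb F_q$ of degree less than $m$, where $1\le m<k$. For a law $\mathsf Q$ of a word $V=(V_a)_{a\in\mathbb F_q}$ with entries in $\mathbb F_q$, put

$$\widehat{\mathsf Q}(w)=\mathbb E\,\mathrm e\Big(\sum_aw_aV_a\Big),\qquad \mathrm e(z)=\exp(2\pi iz/q).$$

Write $|w|$ for the size of the support of $w$. Write $w\perp\mathcal P_m$ if $\sum_aw_ap(a)=0$ for all $p\in\mathcal P_m$. By interpolation, this cannot happen when $1\le|w|\le m$. The entries of $V$ are uniform and $k$-wise independent exactly when $\widehat{\mathsf Q}(w)=0$ for all $1\le|w|\le k$.

**Lemma 3 (Prescribed coefficients).** There is $\kappa=\kappa(k)\in(0,1)$ with the following property. Given real numbers $b_1,\dots,b_k$ with $|b_j|\le\kappa q^{m-(j+k)/2}$, there is a law $\mathsf Q$ such that

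$$\widehat{\mathsf Q}(w)=b_{|w|}\,\mathbf 1\{w\perp\mathcal P_m\}\qquad\text{whenever }1\le|w|\le k.$$

Let $\mathsf P_\theta^p$ be the product law under which each $V_a$ is set to $p(a)$ with probability $\theta$ and is otherwise drawn uniformly. Let $\mathsf P_\theta$ be its average over $p\in\mathcal P_m$.

**Lemma 4 (Hiding).** For $q^{-1/2}\le\theta\le1$, there is a law $\mathsf M$ with uniform, $k$-wise independent entries such that, as measures,

$$\mathsf M\ \ge\ \frac\kappa2\,\min\{1,\,q^{m-k}\theta^{-k}\}\;\mathsf P_\theta .$$

**Remark.** For $k\le2m$ we may take $\theta=q^{m/k-1}$. With constant probability, a $k$-wise uniform word of length $q$ then agrees with a polynomial of degree less than $m$ in $\Omega(q^{m/k})$ places.

### 4.3 Epsilon-Nets

**Lemma 5 (Hitting).** Let $1\le j\le k$, $\xi>0$ and $\mu(G)>0$. Let $U\subseteq G^j$ satisfy $\mu_G^j(U)\ge\xi$. The probability that no $j$ distinct vertices observe a tuple in $U$ is at most $C_{k,\xi}\,(n\mu(G))^{-\lfloor(k-j+1)/2\rfloor}$.

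**Theorem 6.** Let $\mathcal C$ contain $\emptyset$ and have VC dimension at most $d$, where $1\le d<k$. For $0<\epsilon\le 1$, the probability that a batch misses some $A\in\mathcal C$ with $\mu(A)\ge\epsilon$ is at most

$$C\sum_{r=1}^d\epsilon^{-r}(n\epsilon)^{-\lfloor(k-d+r)/2\rfloor}.$$

## 5 Consistency Guarantees

The lower bounds use two fixed classes. Their domain is the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$, together with one extra point $*$.

- $\mathcal G_d$ consists of $\emptyset$ and the sets $\operatorname{graph}(p)\cup\{*\}$ with $p\in\mathcal P_d$, in any of the planes.
- For $d\ge2$, $\mathcal G'_d$ consists of the whole domain and the sets $\operatorname{graph}(p)$ with $p\in\mathcal P_{d-1}$.

Both have VC dimension at most $d$. For $\mathcal G_d$, a shattered set of size $d+1$ would avoid $*$ and lie on one graph, which any $d$ of its points determine. For $\mathcal G'_d$, two different $d$-subsets would be cut out by graphs sharing $d-1$ points, and such graphs coincide.

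Put

$$\Psi_m(n,\epsilon)=\min\{1,\;n^{m-k}\epsilon^{-k}\},\qquad \Lambda=\begin{cases}1&\text{if }k\le2d-2,\\ \log(2n)&\text{otherwise.}\end{cases}$$

### 5.1 Uniform Convergence

**Theorem 7.** Let $1\le d<k\le2d$.

(a) For every class of VC dimension at most $d$ and every batch, $\mathbb E\Delta^k\le C\Lambda^kn^{d-k}$. In particular, $\mathbb P(\Delta>\epsilon)\le C\Lambda^k\Psi_d(n,\epsilon)$.

(b) For $\mathcal G_d$, every $n\ge n_0$ and every $0<\epsilon\le1/16$, some batch with identical marginals satisfies $\mathbb P(\Delta>\epsilon)\ge c\,\Psi_d(n,\epsilon)$.

Taking $\epsilon=n^{d/k-1}$ shows that the worst-case $\mathbb E\Delta$ lies between $cn^{d/k-1}$ and $C\Lambda n^{d/k-1}$.

**Remark.** For $k>2d$, the bound for $k=2d$ still applies, and independent data give a lower bound of order $n^{-1/2}$. For $k\le d$, the values of a random $p\in\mathcal P_d$ show that $\Delta$ need not tend to zero. The exponent is therefore determined for every pair $(d,k)$.

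### 5.2 Agnostic Learning

The empirical risk minimizer (ERM) has excess risk at most $2\Delta$. The next theorem shows that it is minimax optimal among proper learners, up to the factor $\Lambda$.

**Theorem 8.** Let $n\ge n_0$ and $0<\epsilon\le1/16$.

(a) Let $d<k\le2d$. For every proper learner of $\mathcal G_d$, there is a batch on which its excess risk exceeds $\epsilon$ with probability at least $c\,\Psi_d(n,\epsilon)$.

(b) Let $2\le d\le k\le2d-2$. For every learner of $\mathcal G'_d$, there is a batch on which its excess risk exceeds $\epsilon$ with probability at least $c\,\Psi_{d-1}(n,\epsilon)$. The class contains a Bayes classifier for this batch.

(c) If the marginals are required to be identical, both statements hold with $\Psi(n^2,\epsilon)$ in place of $\Psi(n,\epsilon)$.

**Remark.** For $d<k\le2d-2$, the minimax exponent over all learners thus lies between $1-d/k$ and $1-(d-1)/k$.

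### 5.3 Realizable Learning

**Theorem 9.** Let $\mathcal H$ have VC dimension at most $d$, where $1\le d<k$. On every realizable batch, every consistent learner satisfies

$$\mathbb E R(\hat h)\le Cn^{-(k-1)/(k-1+2d)}\le Cn^{-1/3}.$$

For $(d,k)=(2,3)$ and infinitely many $n$, there are a class, a realizable batch and a consistent learner with $\mathbb ER(\hat h)\ge cn^{-1/3}$.

### 5.4 Communicative Networks

Let $\mathcal H_1,\dots,\mathcal H_T$ have VC dimension at most $d$. For $\boldsymbol h\in\prod_t\mathcal H_t$, let $\widehat R(\boldsymbol h)$ be the average empirical risk over the timestamps. Let $R(\boldsymbol h)$ be the corresponding average of the risks conditioned on the past.

**Corollary 10.** Under Assumption 1 with $d<k\le2d$,

$$\mathbb E\sup_{\boldsymbol h}|\widehat R(\boldsymbol h)-R(\boldsymbol h)|\le C\Lambda n^{d/k-1}.$$

For every $T$ and $n\ge n_0$, the left side is at least $cn^{d/k-1}$ for $\mathcal H_t=\mathcal G_d$ and some process with i.i.d. timestamps and a common vertex law. If every timestamp is conditionally realizable, ERM satisfies $\mathbb ER(\hat{\boldsymbol h})\le Cn^{-(k-1)/(k-1+2d)}$.

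**Remark.** Uniform ergodicity in the sense of He (2021) puts each conditional vertex law within $k_0/n$ of the stationary law in total variation. Under that condition, $R$ may be replaced by the stationary risk at an additive cost of $k_0/n$. Our lower-bound process satisfies the condition for every $k_0>0$.

## 6 Open Problems and Future Work

1. We have not determined the logarithmic factors for $k$ near $2d$.
2. A gap of $1/k$ remains in the exponent for improper agnostic learning. With identical marginals, our rate is exact for uniform convergence, but a gap remains for learning.
3. We prove sharpness of Theorem 9 only for $(d,k)=(2,3)$. Its constant also grows very quickly with $d$.

## 7 Conclusions

When only groups of $k>d$ vertices are independent, uniform convergence and proper agnostic learning have exponent $\min\{1-d/k,1/2\}$. Faster mixing in time does not improve the uniform rate, and improper learning gains at most one dimension. With noiseless labels, the exponent is at least $1/3$ in every dimension.

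## Appendix A. Proof of Lemma 1

Moments of $K$ of order at most $r$ are the same as under mutual independence. Rosenthal's inequality therefore gives $|\mathbb E(K-\lambda)^l|\le C(1+\lambda)^{l/2}$ for $l\le r$. This settles even $r$. For odd $r$, since $K\ge0$,

$$|K-\lambda|^r\le(K+\lambda)(K-\lambda)^{r-1}=(K-\lambda)^r+2\lambda(K-\lambda)^{r-1}.$$

Taking expectations proves the claim. ∎

## Appendix B. Proof of Lemma 2

Draw $S'\sim\mu^n$. For each $k$-subset $I\subseteq[n]$ with $S'_I\in W$, choose a witness $B_I=A\triangle A_S$ as a function of $S'_I$ alone. Given $S'_I$, the expected number of other indices whose points lie in $B_I$ is at most $2d$. With conditional probability at least $1/2$ there are at most $4d$ of them, and we then call $I$ *light*.

The trace of $A\triangle A_S$ on $S'$ is determined by the trace of $A$ on $(S,S')$. By (F1) there are at most $(2en/d)^d$ such traces. Each light $I$ is contained in a trace with at most $k+4d$ indices. Counting light sets in expectation gives

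$$\frac12\binom nk\mu^k(W)\le2^{k+4d}(2en/d)^d.\qquad∎$$

## Appendix C. Proof of Lemma 3

**Step 1: a character expansion.** Let $\Gamma$ be the multiplicative group of polynomials in $u$ with constant term $1$, taken modulo $u^{k-m+1}$. For a monic polynomial $g$, put $[g]=u^{\deg g}g(1/u)\in\Gamma$. This map is multiplicative. Two monic polynomials of degree $k$ have the same image exactly when their difference lies in $\mathcal P_m$.

Let $f$ be monic of degree $k$, and let $I\subseteq\mathbb F_q$ have size $j\in\{m+1,\dots,k\}$. Call $f$ *flat on $I$* if it agrees on $I$ with a member of $\mathcal P_m$. Put $g_I(x)=\prod_{a\in I}(x-a)$. Flatness means that $f-g_Ig\in\mathcal P_m$ for some monic $g$ of degree $k-j$. Equivalently,

$$[g_I][f]^{-1}\in E_j:=\{[g]^{-1}:g\text{ monic of degree }k-j\}.$$

Expand $\mathbf 1_{E_j}=\sum_\chi\alpha_{j,\chi}\chi$ in the characters of $\Gamma$. Then

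$$\mathbf 1\{f\text{ is flat on }I\}=\sum_\chi\alpha_{j,\chi}\,\overline{\chi([f])}\,\chi([g_I]).\tag{1}$$

Parseval's identity gives $\sum_\chi|\alpha_{j,\chi}|^2=|E_j|/|\Gamma|$. By Cauchy–Schwarz,

$$L_j:=\sum_\chi|\alpha_{j,\chi}|\le|E_j|^{1/2}\le q^{(k-j)/2}.\tag{2}$$

**Step 2: the law.** Take the polynomials dual to $1,s,\dots,s^k$ in $L^2[0,1]$ and scale them by a common factor $\sigma=\sigma(k)\in(0,1]$. We obtain functions with

$$|\psi_j|\le1\text{ on }[0,1],\qquad\int_0^1s^l\psi_j(s)\,ds=\sigma\mathbf 1\{l=j\}\qquad(0\le j,l\le k).$$

Fix numbers $\rho_j\in[-1,1]$, to be chosen below. Generate $V$ as follows.

1. Draw $f$ uniformly among monic polynomials of degree $k$.
2. Independently of $f$, draw $j$ uniformly from $\{m+1,\dots,k\}$, and then draw $\chi$ with probability $|\alpha_{j,\chi}|/L_j$.
3. Put $\omega=\rho_j\,\overline{\chi([f])}\,\alpha_{j,\chi}/|\alpha_{j,\chi}|$. Draw $s\in[0,1]$ and $\zeta$ on the unit circle with density $1+\psi_j(s)\operatorname{Re}(\omega\zeta^{-j})$ relative to the uniform product law.
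4. Select each $a\in\mathbb F_q$ independently with probability $\frac s2\big(1+\operatorname{Re}(\zeta\chi([x-a]))\big)$.
5. Set $V_a=f(a)$ if $a$ is selected. Otherwise draw $V_a$ uniformly and independently.

The density in item 3 is nonnegative and integrates to $1$. Let $\mathsf Q$ be the law of $V$.

**Step 3: selection probabilities.** Fix $I$ with $1\le|I|\le k$. Given $f,j,\chi,s,\zeta$, the probability that all of $I$ is selected is $s^{|I|}$ times a real trigonometric polynomial in $\zeta$. The coefficient of $\zeta^{|I|}$ in this polynomial is $4^{-|I|}\chi([g_I])$.

Integrate against the density in item 3. The constant term of the density contributes a quantity that does not depend on $f$. By the choice of $\psi_j$, the other term contributes zero unless $j=|I|$. In that case it contributes $\sigma4^{-j}\operatorname{Re}\big(\omega\chi([g_I])\big)$.

Now average over item 2 and apply (1). For $|I|=j>m$ we get

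$$\mathbb P(I\text{ is selected}\mid f)=\beta_I+\frac{\sigma\rho_j}{(k-m)4^jL_j}\,\mathbf 1\{f\text{ is flat on }I\},\tag{3}$$

where $\beta_I$ does not depend on $f$. For $|I|\le m$, only $\beta_I$ is present.

**Step 4: Fourier coefficients.** Let $w$ have support $I$, of size $1\le j\le k$. An unselected coordinate of $I$ makes the conditional mean of the character zero. Hence

$$\widehat{\mathsf Q}(w)=\mathbb E\Big[\mathrm e\Big(\sum_{a\in I}w_af(a)\Big)\,\mathbb P(I\text{ is selected}\mid f)\Big].$$

The vector $f|_I$ is uniform on $\mathbb F_q^I$, so $\beta_I$ contributes zero. This settles $j\le m$.

For $j>m$, flatness says that $f|_I$ lies in the $m$-dimensional subspace $\mathcal P_m|_I$. Summing the character over this subspace, (3) gives

$$\widehat{\mathsf Q}(w)=\frac{\sigma\rho_j\,q^{m-j}}{(k-m)4^jL_j}\,\mathbf 1\{w\perp\mathcal P_m\}.$$

By (2), a suitable $\rho_j\in[-1,1]$ makes the prefactor equal to any prescribed $b_j$ with $|b_j|\le\kappa q^{m-(j+k)/2}$, where $\kappa=\sigma/(k4^k)$. ∎

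## Appendix D. Proof of Lemma 4

Conditioning on $p$ gives $\widehat{\mathsf P}_\theta(w)=\theta^{|w|}\mathbf 1\{w\perp\mathcal P_m\}$. Put $\tau=\kappa\min\{1,q^{m-k}\theta^{-k}\}$. Since $\theta\ge q^{-1/2}$, for $j\le k$ we have

$$\tau\theta^j\le\kappa q^{m-k}\theta^{j-k}\le\kappa q^{m-(j+k)/2}.$$

Apply Lemma 3 with $b_j=-\tau\theta^j$, and set $\mathsf M=(\mathsf Q+\tau\mathsf P_\theta)/(1+\tau)$. Its coefficients vanish for $1\le|w|\le k$, and $\mathsf M\ge\frac\tau2\mathsf P_\theta$. ∎

## Appendix E. Proof of Lemma 5

Put $t=n\mu(G)$ and $\gamma=\xi/(2j)$. We may assume $\gamma t\ge4k$, since otherwise a large constant makes the claim trivial. Set $U_j=U$, and for $i=j-1,\dots,0$ set

$$U_i=\big\{z\in G^i:\ \mu_G\{z':(z,z')\in U_{i+1}\}\ge\gamma\big\}.$$

Then $\mu_G^{i+1}(U_{i+1})\le\mu_G^i(U_i)+\gamma$, so $U_0$ contains the empty tuple.

Consider an ordered $i$-tuple of distinct vertices whose observations lie in $U_i$. Call it *poor* if fewer than $\gamma t/2$ other vertices extend it into $U_{i+1}$. Given its observations, the number of extensions is a sum of $(k-i)$-wise independent indicators with mean between $\gamma t-k$ and $t$. By Lemma 1 with $r=2\lfloor(k-i)/2\rfloor$, the tuple is poor with conditional probability at most $C_{k,\xi}t^{-\lfloor(k-i)/2\rfloor}$.

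The expected number of ordered $i$-tuples of distinct vertices with observations in $G^i$ is at most $t^i$. Apply Markov's inequality for each $i<j$. Outside an event of probability $C_{k,\xi}t^{-\lfloor(k-j+1)/2\rfloor}$, there are at most $\frac12(\gamma t/4)^i$ poor $i$-tuples for every such $i$. Induction then gives at least $(\gamma t/4)^i$ tuples with observations in $U_i$ for every $i\le j$. ∎

## Appendix F. Proof of Theorem 6

By summing over dyadic scales, it suffices to bound the probability $P$ of missing a set with $\epsilon\le\mu(A)<2\epsilon$. Assume $P>0$ and $n\epsilon\ge1$. On this event, choose one such missed set as a function of the batch, and let $\Pi$ be its conditional law.

Draw $A\sim\Pi$ and then $y\sim\mu_A^{d+1}$. Say that $I\subseteq[d+1]$ is *cut out* if $I=\{i:y_i\in A'\}$ for some $A'\in\mathcal C$. The empty and full index sets are cut out by $\emptyset$ and $A$. We show that if $P$ is too large, then with positive probability every $I$ is cut out. This contradicts the bound on the VC dimension.

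**Step 1: small subsets.** For $1\le r\le d$, draw $z\sim\mu_A^r$ independently of $y$ given $A$. Then draw $B$ from the posterior $\Pi(\cdot\mid z)$ using fresh randomness. Put $u_r=\mathbb E\mu_A(B)$.

If $|I|=r$, a draw from $\Pi(\cdot\mid y_I)$ contains $y_I$. It contains each other coordinate of $y$ with probability $u_r$. Thus $I$ fails to be cut out with probability at most $du_r$.

Define $\eta_{d+1}=1$ and $\eta_{r-1}=(\eta_r/2)^{d+2}/(2^{d+4}d)$. If $u_r<\eta_r$ for every $r\le d$, a union bound already gives a shattered tuple. So there is a least $r\in[d]$ with $u_r\ge\eta_r$. Fix this $r$, with its $z$ and $B$, and write $\eta=\eta_r$. Then

$$\mathbb P(\text{some }I\text{ with }|I|<r\text{ is not cut out})\le\tfrac18(\eta/2)^{d+2}.\tag{4}$$

**Step 2: a region that is often almost covered by a missed set.** Put $\xi=1/((d+1)2^{d+2})$. For each value of $B$, use (F2) to partition $\mathcal C$ into at most $L=L(d)$ cells of diameter at most $\xi\eta/4$ in the distance defined by $\mu_B$. Let $\varphi$ be the density of $z$ with respect to $\mu^r$. Consider three conditions:

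- $\mu_A(B)\ge\eta/2$;
- $\varphi(z)\ge\eta/8$;
- the cell containing $A$ has $\Pi(\cdot\mid z)$-probability at least $\eta/(8L)$.

The first holds with probability at least $\eta/2$. Each of the others fails with probability at most $\eta/8$. For the third, this is because $A$ has law $\Pi(\cdot\mid z)$ given $(z,B)$. All three therefore hold with probability at least $\eta/4$.

Fix such a triple $(A,z,B)$ and put $G=A\cap B$, so that $\mu(G)\ge\eta\epsilon/2$. Bayes' rule gives

$$\Pi(A'\mid z)\le\frac{\Pi(A')}{\epsilon^r\varphi(z)}\le\frac{8\,\Pi(A')}{\eta\epsilon^r}.$$

Hence the cell of $A$ has $\Pi$-probability at least $\eta^2\epsilon^r/(64L)$. Each $A'$ in that cell satisfies $\mu(G\setminus A')\le2\epsilon\cdot\xi\eta/4\le\xi\mu(G)$. Put $\mathcal C_G=\{A'\in\mathcal C:\mu_G(A')\ge1-\xi\}$. For this fixed $G$, we conclude that

$$\mathbb P(\text{the batch misses a member of }\mathcal C_G)\ge cP\epsilon^r.\tag{5}$$

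**Step 3: large subsets.** For $1\le j\le d+1-r$, let $U_j\subseteq G^j$ be the set of tuples that meet every member of $\mathcal C_G$. On the event in (5), no tuple of observations lies in $U_j$. Suppose that

$$P>C\epsilon^{-r}(n\epsilon)^{-\lfloor(k-d+r)/2\rfloor}\tag{6}$$

for a sufficiently large $C$. Since $k-j+1\ge k-d+r$, Lemma 5 and (5) force $\mu_G^j(U_j)<\xi$ for every such $j$.

Given the triple, $y$ lies in $G^{d+1}$ with probability at least $(\eta/2)^{d+1}$, and it then has law $\mu_G^{d+1}$. Condition on this, and let $r\le|I|\le d$. With probability at least $1-\xi$, some $A'\in\mathcal C_G$ avoids $y_{I^c}$. Choose it as a function of $y_{I^c}$. It contains all of $y_I$ with probability at least $1-d\xi$. By a union bound, all these $I$ are cut out with conditional probability at least $1/2$. Therefore

$$\mathbb P(\text{every }I\text{ with }|I|\ge r\text{ is cut out})\ge\frac\eta4\Big(\frac\eta2\Big)^{d+1}\frac12=\tfrac14(\eta/2)^{d+2}.$$

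Together with (4), this yields a shattered set of $d+1$ points. So (6) is false, and the theorem follows. ∎

## Appendix G. Proof of Theorem 7

**(a)** We may assume $n\ge k$. Let $\mathcal C$ be the class of error sets $\{(x,y):h(x)\ne y\}$, which has VC dimension at most $d$. Put $D(A)=\sum_i(\mathbf 1_A(Z_i)-\mu_i(A))$. By (F3), each $A$ is $S$-good with probability at least $1/2$ over an independent $S\sim\mu^n$. Thus, for every value of the batch,

$$n\Delta\le2\,\mathbb E_S\sup_{A\text{ is }S\text{-good}}|D(A)|.$$

By Minkowski's inequality, it suffices to bound the $L^k$ norm of this supremum by $C\Lambda n^{d/k}$ for each fixed $S$.

Let $M$ be the largest number of observations in a set $A\triangle A_S$ with $A$ good. For every good $A$, we have $|D(A)-D(A_S)|\le M+2d$. By $k$-wise independence and Lemma 2,

$$\mathbb E[M(M-1)\cdots(M-k+1)]\le\sum_{i_1,\dots,i_k\text{ distinct}}(\mu_{i_1}\otimes\cdots\otimes\mu_{i_k})(W)\le n^k\mu^k(W)\le Cn^d.$$

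Hence $\|M\|_k\le Cn^{d/k}$.

Next let $J=\lceil\log_2n\rceil$, $\mathcal N_0=\{\emptyset\}$ and $\mathcal N_J=\{A_S:A\text{ good}\}$. For $0<j<J$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subfamily of $\mathcal C$. By (F1) and (F2), $|\mathcal N_j|\le C2^{jd}$. For $j\ge1$, each $B\in\mathcal N_j$ has a parent $B'\in\mathcal N_{j-1}$ with $\mu(B\triangle B')\le C2^{-j}$.

Put $\lambda_j=n2^{-j}\ge1/2$. Applying Lemma 1 to $B\setminus B'$ and $B'\setminus B$ gives

$$\Big\|\max_{B\in\mathcal N_j}|D(B)-D(B')|\Big\|_k\le C\big(2^{jd}\lambda_j^{\lceil k/2\rceil}\big)^{1/k}=Cn^{d/k}\lambda_j^{-(d-\lceil k/2\rceil)/k}.$$

If $k\le2d-2$, these terms form a geometric series with sum at most $Cn^{d/k}$. If $k\in\{2d-1,2d\}$, they are $J$ equal terms. This proves (a).

**(b)** Choose a prime $q\in[n,2n]$. We may assume $\epsilon\ge q^{-1/2}$. Indeed, since $k\le2d$, the claimed probability is already a positive constant at $\epsilon=q^{-1/2}$. Draw $V\sim\mathsf M$ from Lemma 4, with $m=d$ and $\theta=16\epsilon$.

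Independently, draw i.i.d. uniform addresses $a_1,\dots,a_n\in\mathbb F_q$. At the first occurrence of an address, put $X_i=(a_i,V_{a_i})$. At later occurrences, use a fresh uniform second coordinate. Given the addresses, the second coordinates are uniform and $k$-wise independent. So the $X_i$ are $k$-wise independent and uniform on $\mathbb F_q^2$. Give every point label $1$.

Suppose instead that $V\sim\mathsf P_\theta^p$. The number of distinct addresses has mean at least $n/2$, so it is at least $n/4$ with probability at least $1/3$. Given this, the number of points on $\operatorname{graph}(p)$ dominates a binomial variable with mean at least $4\epsilon n$. For $n\ge n_0$, it exceeds $3\epsilon n$ with probability at least $1/2$. The hypothesis $h=\operatorname{graph}(p)\cup\{*\}$ then satisfies

$$R(h)-\widehat R(h)\ge3\epsilon-1/q>\epsilon.$$

Since $\mathsf M\ge c\,\Psi_d(n,\epsilon)\mathsf P_\theta$, the claim follows. ∎

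## Appendix H. Proof of Theorem 8

Put $m=d$ for (a) and $m=d-1$ for (b), so that $m<k\le2m$. Choose a prime $q\in[n,2n]$ and fixed distinct addresses $a_1,\dots,a_n$. As in Appendix G, assume $\epsilon\ge q^{-1/2}$ and put $\theta=16\epsilon$.

Let $W_i=(a_i,V_{a_i})$. In the *null model*, $V\sim\mathsf M$. In *model $p$*, $V\sim\mathsf P_\theta^p$. Let $\nu$ be the uniform law on $\{a_1,\dots,a_n\}\times\mathbb F_q$, and let $\nu_p$ be $\nu$ conditioned on $\operatorname{graph}(p)$. The average law of the $W_i$ is $\nu$ in the null model and $(1-\theta)\nu+\theta\nu_p$ in model $p$.

We obtain $Z_i$ from $W_i$ by independent randomization at each vertex, so every model yields a batch. The null law of the batch dominates $c\,\Psi_m(n,\epsilon)$ times the average of its laws in the models $p$.

It now suffices to divide the possible outputs into two groups. Those in the first must have excess risk above $\epsilon$ in the null model, and those in the second must have excess risk above $\epsilon$ in every model $p$. Under the average law, the output falls in one of the groups with probability at least $1/2$. Either case proves the bound.

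**(a)** Let $Z_i=(*,0)$ with probability $\theta/4$, and $Z_i=(W_i,1)$ otherwise. If the graph of a nonempty $h\in\mathcal G_d$ has mass $v$ under the average law of the $W_i$, then

$$R(h)-R(\emptyset)=\theta/4-(1-\theta/4)v.$$

In the null model $v\le1/q$, so every nonempty output has excess risk at least $4\epsilon-1/q>\epsilon$. In model $p$, the graph of $p$ has $v\ge\theta$, so the empty output has excess risk at least $\theta/2>\epsilon$.

**(b)** Choose probabilities $\pi_0+\pi_1=1$ with $\pi_0=(1-\theta/2)\pi_1$. With probability $\pi_1$, let $Z_i=(W_i,1)$. Otherwise let $Z_i=((a_i,V'_i),0)$, where $V'_i$ is fresh and uniform.

Consider the density of positive examples minus that of negative examples, relative to $\nu$. In the null model it equals $\pi_1\theta/2$ everywhere. In model $p$ it equals $-\pi_1\theta/2$ off $\operatorname{graph}(p)$ and is positive on it. The whole domain and $\operatorname{graph}(p)$ are therefore Bayes classifiers in the respective models, and both lie in $\mathcal G'_d$.

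Let $f$ be any classifier and put $v=\nu(f=1)$. Since $\pi_1\ge1/2$, its excess risk is at least $4\epsilon(1-v)$ in the null model and at least $4\epsilon(v-1/q)$ in model $p$. The groups $v\le1/2$ and $v>1/2$ have the required properties.

**(c)** Take $q\in[n^2,2n^2]$ and i.i.d. uniform addresses, and let $\nu$ be uniform on $\mathbb F_q^2$. In the null model, use the first-occurrence rule of Appendix G. In model $p$, draw the $W_i$ independently from $(1-\theta)\nu+\theta\nu_p$. Every model now has identical marginals. The addresses are distinct with probability at least $1/2$, and the domination above holds conditionally on that event, with weight $c\,\Psi_m(n^2,\epsilon)$. The risk calculations are unchanged. ∎

## Appendix I. Proof of Theorem 9

**Upper bound.** Apply Theorem 6 to the features and the class $\{h\triangle h^*:h\in\mathcal H\}$. For $1\le r\le d$,

$$\Big\lfloor\frac{k-d+r}2\Big\rfloor\ge\frac{k-d-1+r}2\ge r\,\frac{k-1}{2d}.$$

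Put $\epsilon_0=n^{-(k-1)/(k-1+2d)}$. For $\epsilon\ge\epsilon_0$ we get

$$\mathbb P(R(\hat h)\ge\epsilon)\le C(\epsilon_0/\epsilon)^{1+(k-1)/(2d)}.$$

The exponent is at least $3/2$, so integration gives $\mathbb ER(\hat h)\le C\epsilon_0$.

**Lower bound.** Let $q$ be a large prime, $\ell=q(q-1)$ and $\gamma=1/(q-1)$. Assign $\ell$ vertices to each column $a\in\mathbb F_q$, so that $n=q\ell$. A vertex $i$ in column $a$ observes $((a,V_i),0)$. The class consists of $\emptyset$ and the graphs of $\mathcal P_2$.

Let $\mathsf u$ be the uniform law on $\mathbb F_q$. Both $\gamma\delta_v+(1-\gamma)\mathsf u$ and $-\gamma\delta_v+(1+\gamma)\mathsf u$ are probability laws, and the second avoids $v$. Consider three laws of $V$.

- Under $\mathsf A$, draw a uniform $p\in\mathcal P_2$ and one uniform sign. Draw the entries independently from the law above with that sign and with $v=p(a)$.
- Under $\mathsf B$, the columns are independent uniform arrangements in which each value occurs $q-1$ times.
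- Under $\mathsf C$, each column independently chooses a uniform $v$. Its entries are then independent and uniform on $\mathbb F_q\setminus\{v\}$.

For $1\le|w|\le3$, all three Fourier coefficients vanish unless $w$ is supported in one column and its entries sum to zero. For $\mathsf A$, this follows from the random sign and the pairwise independence of the values of $p$. For $\mathsf B$ and $\mathsf C$, it follows from invariance under shifting one column. The remaining coefficients are:

| Support size | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ |
|---|---|---|---|
| 2 | $\gamma^2$ | $-1/(\ell-1)$ | $\gamma^2$ |
| 3 | $0$ | $2/((\ell-1)(\ell-2))$ | $-\gamma^3$ |

The entries for $\mathsf B$ follow by inclusion–exclusion, since every nontrivial character sums to zero over a column.

Put $v_0=2/(\gamma^3(\ell-1)(\ell-2))$. Mix $\mathsf A,\mathsf B,\mathsf C$ with weights proportional to

$$\frac1{\gamma^2(\ell-1)}-v_0,\qquad1,\qquad v_0.$$

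These weights are positive for large $q$ and tend to $1,1,0$. Both rows of the table cancel, so the entries are uniform and 3-wise independent. With probability at least $1/4-o(1)$, the batch misses a line. A consistent learner may output that line, whose risk is $1/q\ge cn^{-1/3}$. ∎

## Appendix J. Proof of Corollary 10

The supremum over the product class is at most the average of the deviations at the individual timestamps. Apply Theorem 7(a) conditionally on the past of each timestamp. The realizable claim follows in the same way from Theorem 9.

For the lower bound, use independent copies of the batch in Appendix G with $\epsilon=n^{d/k-1}$. At each timestamp, $\sup_h(R(h)-\widehat R(h))$ is nonnegative, because $h=\emptyset$ gives zero. It exceeds $\epsilon$ with probability at least $c$. The hypotheses at different timestamps are chosen separately, so the supremum of the average equals the average of these suprema. Its expectation is at least $c\epsilon$. ∎
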